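\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\TOL}{\mathrm{TOL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Self-averaging of derivatives for scalar elliptic variational inequalities
in two or more dimensions, with application to a dithered classical trust-region method}
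\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variational inequalities for the Dirichlet Laplacian in dimension $d\ge2$, with
distributed control and a pointwise convex non-smooth term such as the $L^1$-norm or an obstacle.
We construct a random perturbation of the control, called a dither, under which the derivative of the
solution map is nearly deterministic. The dither can be arbitrarily small, and it depends neither on the
control nor on the non-smooth term. It follows that, for $C^1$ cost functions, the Bouligand and
Mordukhovich subdifferentials of the reduced objective coincide, so that Fermat's rule and the mean value
theorem hold without convex hulls. For tracking-type costs, a dithered trust-region method that uses only
the classical quadratic model finds, with high probability, a control at which the true gradient is small.
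Its iteration bound also holds uniformly on all sufficiently fine finite difference grids of the unit cube.
Nothing is assumed about active sets, but the constants are very large. The results fail for $d=1$.
\end{abstract}

\section{Introduction}

Optimal control problems governed by variational inequalities (VIs) are non-smooth, since the
control-to-state map has kinks. A gradient computed at one control may therefore say nothing about the
objective at nearby controls, and every solution method has to deal with this.

For trust-region methods, the issue was analyzed by Christof, De los Reyes and Meyer \cite{CDM}. They show
that the classical local model can lead the iterates to a non-stationary point, see also \cite{ANR}. They
obtain convergence to Clarke (C-) stationary points by means of a second model, which collects subgradients
from the whole trust region. For a discretized VI of the second kind, this model requires one adjoint solve
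for every subset of the possibly biactive indices. They observe that it is seldom needed in practice, and
they name convergence to stronger points, such as Mordukhovich (M-) stationary ones, as an open challenge.
They also point out that the stopping test of the classical method, $0\in\partial_Bf(u)$ with the Bouligand
subdifferential $\partial_Bf$, is in general not meaningful at a kink. Indeed, the gradient of $t\mapsto|t|$
is nowhere small. The complexity theory for Lipschitz functions likewise works with convex combinations of
nearby gradients \cite{Zhang}.

In function space, Bouligand subdifferentials are known to be larger than the finite-dimensional picture
suggests. This was shown in \cite{CCMW} for a semilinear equation with the $\max$-function. For the obstacle
problem, Rauls and Wachsmuth \cite{RW} describe limits of derivatives by capacitary measures, where the loads
converge in $H^{-1}$ and the full characterization requires a continuous state. Related limiting normals are
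constructed in \cite{HW}. These results rest on the homogenization of perforated domains \cite{CM}. Building on
\cite{RW}, Alphonse and Wachsmuth \cite{AW} prove that derivatives of penalized obstacle problems accumulate in
this Bouligand subdifferential, and they derive an optimality condition. All these works treat particular
nonlinearities, and they do not provide a method that finds controls with small gradient.

We show that, for scalar elliptic VIs in dimension $d\ge2$, neighborhood models and convex hulls can be
dispensed with. Our main result, Theorem~\ref{thm:main}, provides for each $\varepsilon>0$ a random function
$\zeta$ such that the solution map $S$ satisfies
\begin{equation}\label{eq:intro}
 \E\,\big\|S'(u+r\zeta)-\E S'(u+r\zeta)\big\|_{\LL(L^2)}\le\varepsilon
\end{equation}
for \emph{every} control $u$, \emph{every} amplitude $r>0$ and \emph{every} pointwise convex non-smooth term.
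That averaging smooths a Lipschitz map is classical \cite{ENW}. The point of \eqref{eq:intro} is that a
\emph{single sample} reproduces the derivative of the average, which is impossible for $t\mapsto|t|$. We borrow
the word \emph{dither} from control engineering, where fast oscillations in time are used to smooth
nonlinearities \cite{ZS}.

We draw two conclusions. First, the Bouligand subdifferential of the reduced objective, formed with
$L^2$-convergent controls, equals its Mordukhovich subdifferential. In particular, every local minimizer is a
limit of controls whose gradients tend to zero. Second, for tracking-type costs, the classical trust-region
method with dither finds a control with small gradient with high probability, using one gradient per iteration.
As the tolerance tends to zero, such controls approach M-stationary points. Throughout, M-stationarity refers
to the limiting subdifferential of the reduced objective, and not to the pointwise multiplier systems that
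carry the same name.

Section~\ref{sec:self} contains the construction of the dither and the proof of \eqref{eq:intro}, both in
function space and for the finite difference discretization used in \cite{CDM}. Section~\ref{sec:calc} is devoted
to the subdifferential calculus and to a counterexample for $d=1$. The algorithm is analyzed in
Section~\ref{sec:tr}, and Section~\ref{sec:concl} discusses the limitations of the results.

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of the control space $H$ introduced
below. The symbol $\|\cdot\|$ also denotes the norm of $\LL(H)$, and $\|\cdot\|_\infty$ is the supremum norm. We
set $v^\pm=\max\{\pm v,0\}$. Generic constants $C$ depend only on the domain $\Omega$. Constants $C_\delta$ may
also depend on the parameter $\delta$, but on nothing else.

\section{Self-Averaging of the Derivative}\label{sec:self}

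We treat the continuous problem, labeled $h=0$, and its discretization at the same time.

\begin{assumption}[State space]\label{ass:space}
Let $d\ge2$. One of the following holds.
\begin{itemize}
\item $h=0$: $\Omega\subset\R^d$ is a bounded Lipschitz domain, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, and $A$ is the
negative Laplacian.
\item $h\in\{\frac12,\frac13,\dots\}$: $\Omega=(0,1)^d$, $H=V$ is the space of functions on
$\Omega\cap h\mathbb Z^d$ with $(u,v)=h^d\sum_xu(x)v(x)$, and $A$ is the standard $(2d+1)$-point discretization
of the negative Laplacian with zero boundary values. Functions on $\Omega$ are restricted to the grid, and
points of $\Omega$ are understood to be grid points.
\end{itemize}
\end{assumption}

We equip $V$ with $(v,z)_V=\dual{Av}{z}$ and denote the dual norm by $\|\cdot\|_*$. In both cases,
$\|v\|\le C\|v\|_V$ and
\begin{equation}\label{eq:markov}
 (v,(v-t)^+)_V\ge\|(v-t)^+\|_V^2\qquad\forall\,v\in V,\ t\ge0 .
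\end{equation}

\begin{assumption}[Non-smooth term]\label{ass:j}
The functional $j:V\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Whenever $y,y',z\in V$ and
$z$ lies pointwise a.e.\ between $0$ and $y'-y$, there holds
\begin{equation}\label{eq:H}
 j(y+z)+j(y'-z)\le j(y)+j(y').
\end{equation}
\end{assumption}

Convex functions of one real variable satisfy \eqref{eq:H}. Hence it holds for integrals of $g(x,v(x))$ with
$g(x,\cdot)$ convex. This covers the $L^1$-norm considered in \cite{CDM}, unilateral, bilateral and thin
obstacles, and monotone semilinear terms. Both assumptions are in force from now on.

For $u\in V^*$, let $y=S(u)\in V$ be the unique solution of
\begin{equation}\tag{VI}
 \dual{Ay}{v-y}+j(v)-j(y)\ge\dual{u}{v-y}\qquad\forall\,v\in V.
\end{equation}
The map $S:V^*\to V$ is $1$-Lipschitz. We denote by $\DD_S$ the set of points at which it is G\^ateaux
differentiable. Since the unit ball of $H$ is precompact in $V^*$, the map $S:H\to H$ is Fr\'echet
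differentiable at each point of $\DD_S\cap H$.

Let $T_t=e^{-tA}$ be the heat semigroup and $k_t\ge0$ its kernel, so that $T_t1\le1$ and
$A^{-1}=\int_0^\infty T_t\,dt$. We set
\[
 b_\Omega:=A^{-1}1,\qquad \Lambda(t):=\int_t^1\tau^{-d/2}\,d\tau\quad(0<t<1).
\]
The condition $d\ge2$ enters only through the following two facts, which hold because $\tau^{1-d/2}$ is
non-increasing:
\begin{equation}\label{eq:dim}
 \Lambda(t)\to\infty\ \text{ as }t\to0,\qquad \Lambda(t^2)\ge2\Lambda(t).
\end{equation}
The next lemma collects standard estimates. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:heat}
For each $\delta\in(0,1)$ there is $\varrho>0$ with the following property. Put
$\Omega'=\{x\in\Omega:\dist(x,\partial\Omega)>\varrho\}$, let $t_0>0$ be sufficiently small and let
$0<t_*<t_0$. Then, for $h=0$ and all sufficiently small $h>0$, and for all $t\in[t_*,t_0]$:
\begin{enumerate}
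\item[(a)] $0<b_\Omega\le C$ in $\Omega$, and $b_\Omega(x)\le\delta$ if $\dist(x,\partial\Omega)\le2\varrho$.
\item[(b)] $\int_t^\infty k_\tau(x,x')\,d\tau\le C\Lambda(t)$ for all $x,x'\in\Omega$.
\item[(c)] If $x,x'\in\Omega'$ and $|x-x'|\le\delta\sqrt{dt}$, then $k_t(x,x')\ge t^{-d/2}/C$ and
$|T_tv(x)-T_tv(x')|\le C\delta\|v\|_\infty$ for all bounded $v$.
\end{enumerate}
\end{lemma}

Let $e_1,e_2,\dots$ be orthonormal Dirichlet eigenfunctions of the continuous Laplacian on $\Omega$, with
eigenvalues $\lambda_1\le\lambda_2\le\cdots$. They are bounded, and we put
\[
 w_0:=\tfrac12,\qquad w_k:=2^{-k-2}\big(1+e_k/\|e_k\|_{L^\infty(\Omega)}\big)\quad(k\ge1).
\]
The $w_k$ are non-negative, satisfy $\sum_kw_k\le1$, and span a dense subspace of $H$.

\begin{definition}[Dither]\label{def:dither}
Let $\delta\in\{\frac12,\frac13,\dots\}$ and $M\in\mathbb N$. Take $\varrho$ and $t_0$ from
Lemma~\ref{lem:heat}, with $t_0\le\delta$, $\sqrt{dt_0}\le\varrho$ and $\Lambda(t_0)\ge\delta^{-4}$. Set
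$t_n=t_{n-1}^2$ for $n=1,\dots,M$, and $t_*=t_M$. Let $Q_i$, $i\in I_n$, be those of the cubes
\[
 \delta\sqrt{t_n}\,\big(m+l\delta(1,\dots,1)+(0,1)^d\big),\qquad m\in\mathbb Z^d,\quad l=0,\dots,\delta^{-1}-1,
\]
that are contained in $\Omega'$, and let $I$ be the disjoint union of $I_1,\dots,I_M$. Fix
$\chi\in C_c^\infty((0,1)^d)$, depending only on $\delta$, with $0\le\chi\le1$ and $\chi=1$ on
$[\delta/3,1-\delta/3]^d$. Let $\chi_i$ be its rescaled copy on $Q_i$. The \emph{dither} is
\[
 \zeta:=\omega+AW,\qquad \omega:=\sum_{k\ge0}\vartheta_kw_k,\qquad W:=\sum_{i\in I}Z_i\chi_i .
\]
Here all coefficients are independent, the $\vartheta_k$ are uniform on $[0,1]$, and the $Z_i$ have the density
$\pi(z)=\frac\delta2e^{-\delta|z|}$.
\end{definition}

If $h>0$, we always take $h$ so small that Lemma~\ref{lem:heat} applies and every $Q_i$ contains a grid point.
For $i\in I_n$ we have $|A\chi_i|\le C_\delta/t_n$, so $\E\|\zeta\|^2$ is bounded independently of $h$. For
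fixed $n$ and $l$ the cubes are disjoint. Moreover, a given point lies outside the regions where the cut-offs
equal one for at most $d$ values of $l$. Therefore
\begin{equation}\label{eq:cover}
 \delta\sum_{i\in I_n}\mathbf 1_{Q_i}\le1,\qquad
 \delta\,\#\{i\in I_n:\chi_i(x)=1\}\ge1-d\delta\quad\text{if }\dist(x,\partial\Omega)>2\varrho .
\end{equation}

We use Aronszajn's theorem \cite[Theorem~6.42]{BL}: if a Lipschitz map acts between separable Hilbert spaces and
$(w_k)$ has dense span, then its points of G\^ateaux non-differentiability form a union of Borel sets $N_k$,
where $N_k$ meets each line parallel to $w_k$ in a null set. By Fubini's theorem,
\begin{equation}\label{eq:as}
 u+r\zeta\in\DD_S\quad\text{almost surely, for every $u\in H$ and $r>0$.}
\end{equation}

\begin{theorem}[Self-averaging]\label{thm:main}
For every $\varepsilon>0$ there exist a dither $\zeta$ and numbers $\theta,h_0>0$, depending only on
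$\varepsilon$ and $\Omega$, with the following property. Let $0\le h\le h_0$, let $j$ satisfy
Assumption~\ref{ass:j}, and let $r>0$. Then $\bar S(u):=\E S(u+r\zeta)$ defines a map in $C^1(H,H)$. For all
$u\in H$ and $\Delta>0$, with $\tilde u=u+r\zeta$,
\begin{align}
 &\E\|S'(\tilde u)-\bar S'(u)\|\le\varepsilon,\label{eq:m1}\\
 &\E\sup_{\|s\|\le\Delta}\big\|S(\tilde u+s)-S(\tilde u)-\bar S(u+s)+\bar S(u)\big\|\le\varepsilon\Delta,\label{eq:m2}\\
 &\|\bar S'(u+s)-\bar S'(u)\|\le\varepsilon\quad\text{if }\|s\|\le\theta r.\label{eq:m3}
\end{align}
\end{theorem}

\begin{remark}[The local model]
For $\Delta\le\theta r$, the three estimates give
\[
 \E\sup_{\|s\|\le\Delta}\|S(\tilde u+s)-S(\tilde u)-S'(\tilde u)s\|\le3\varepsilon\Delta .
\]
Thus the plain linearization satisfies, in the mean and uniformly in $u$, a version of the remainder term
property for which the neighborhood model of \cite[Section~2]{CDM} is designed.
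\end{remark}

\begin{remark}[Idea of the proof]
We compare the derivative with a difference quotient. On a suitable level $n$, each of them is governed by the
stiffnesses of the cubes $Q_i$, that is, by the rates at which the reaction forces on the cubes grow with $Z_i$.
An integration by parts in $Z_i$ shows that these stiffnesses hardly change, on average, under a bounded change of
the load. Hence the derivative is close to the difference quotient. The latter depends only weakly on the $Z_i$,
because small cubes have small capacity, and is therefore nearly deterministic.
\end{remark}

\subsection{Comparison and Energy Estimates}

For $a,s\in V$ we define
\begin{gather*}
 P(a):=S(Aa),\qquad R(a):=a-P(a),\qquad \Psi(a):=\min_{y\in V}\tfrac12\|a-y\|_V^2+j(y),\\
 D(a;s):=\Psi(a+s)-\Psi(a)-(R(a),s)_V .
\end{gather*}
Thus $P$ is the proximal map of $j$ and $AR(a)\in\partial j(P(a))$. The Moreau envelope $\Psi$ is convex, with
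$1$-Lipschitz gradient $R$. Inserting the minimizers gives
\begin{equation}\label{eq:D}
 D(a;s)=\tfrac12\|R(a+s)-R(a)\|_V^2+\big[j(P(a+s))-j(P(a))-(R(a),P(a+s)-P(a))_V\big],
\end{equation}
and the bracket is non-negative. Adding two subgradient inequalities and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:mon}
 (R(a')-R(a),z)_V\ge0\quad\text{if $z\in V$ lies between $0$ and $P(a')-P(a)$.}
\end{equation}

Let $w\in H$ with $0\le w\le1$. We call $(\eta,\xi)\in V\times V^*$ a \emph{response} to $w$ if $A\eta+\xi=w$,
$\eta\ge0$ and $\xi\ge0$. In particular, $\xi$ is a measure. Every response satisfies
\begin{equation}\label{eq:resp}
 0\le\eta\le b_\Omega,\qquad \|\eta\|_V+\|\xi\|_*\le C,\qquad
 \dual{\xi}{\psi}\le C\quad\forall\,\psi\in V\text{ with }\psi\le1 .
\end{equation}
The first bound is the maximum principle. The second follows from
$\|w\|_*^2=\|\eta\|_V^2+2\dual\xi\eta+\|\xi\|_*^2$. For the third, note that $\psi_m=\min\{1,mb_\Omega\}$
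satisfies $A\psi_m\ge0$. Hence $\dual{\xi}{\psi_m}=(w,\psi_m)-\dual{A\psi_m}{\eta}\le C$, and $\psi_m\uparrow1$
shows that $\xi$ has mass at most $C$.

\begin{lemma}\label{lem:comp}
Let $a\in V$, $0\le w\le1$ and $b=A^{-1}w$.
\begin{enumerate}
\item[(a)] The pair $\eta=P(a+b)-P(a)$, $\xi=A(R(a+b)-R(a))$ is a response to $w$. If $Aa\in\DD_S$, then so is
the pair $\eta=P'(a)b$, $\xi=w-A\eta$.
\item[(b)] $0\le R(a+t\chi_i)-R(a)\le t$ for all $t\ge0$ and $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $z=-\eta^-$, \eqref{eq:mon} and \eqref{eq:markov} give
$0\le-(w,\eta^-)+(\eta,\eta^-)_V\le-\|\eta^-\|_V^2$, so $\eta\ge0$. Let $0\le\psi\in V$, $t>0$ and
$m=(t\psi-\eta)^+$. Applying \eqref{eq:mon} to $z=\min\{t\psi,\eta\}=t\psi-m$, we find
\[
 t\dual\xi\psi\ge\dual\xi m\ge-(\eta,m)_V\ge\|m\|_V^2-t(\psi,m)_V\ge-\tfrac{t^2}4\|\psi\|_V^2 .
\]
Dividing by $t$ and letting $t\to0$ yields $\xi\ge0$. The statement on the derivative follows by replacing $w$
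with $tw$, dividing by $t$ and passing to the limit.

(b) Put $m=R(a+t\chi_i)-R(a)$, so that $P(a+t\chi_i)-P(a)=t\chi_i-m$. Both $z=m^-$ and $z=-(m-t)^+$ are admissible
in \eqref{eq:mon}. By \eqref{eq:markov}, both vanish.
\end{proof}

The next lemma bounds the stiffness of a cube from above and from below.

\begin{lemma}\label{lem:stiff}
Let $0\le w\le1$, $b=A^{-1}w$, $i\in I_n$ and $c\ge0$.
\begin{enumerate}
\item[(a)] For $a\in V$, $\eta=P(a+b)-P(a)$ and $\xi=w-A\eta$,
\[
 D(a;c\chi_i)+D(a+b;-c\chi_i)\le c\dual\xi{\chi_i}+c\,(A\chi_i,(c\chi_i-\eta)^+).
\]
\item[(b)] For $Aa'\in\DD_S$, $\eta'=P'(a')b$ and $\xi'=w-A\eta'$,
\[
 c^2(R'(a')\chi_i,\chi_i)_V\ge2c\dual{\xi'}{\chi_i^2}-\dual{\xi'}{\chi_iT_{t_n}\eta'}
 -t_n\dual{\xi'}{\chi_i}-C\Lambda(t_n)\dual{\xi'}{\chi_i}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a,\eta,\xi$ be as in (a). Write $s=c\chi_i$, $y=P(a)$, $y'=P(a+b)$ and $\Sigma=D(a;s)+D(a+b;-s)$.

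(a) Put $z=\min\{s,\eta\}$ and $m=s-z=(s-\eta)^+$. Use $y+z$ and $y'-z$ as competitors in the definitions of
$\Psi(a+s)$ and $\Psi(a+b-s)$. With \eqref{eq:H}, this gives $\Sigma\le\dual\xi z+\|m\|_V^2$. By
\eqref{eq:markov} and $w\ge0$, we have $\|m\|_V^2\le(s-\eta,m)_V\le(As,m)+\dual\xi m$. Since $z+m=s$, (a) follows.

(b) Put $p=P(a+s)$, $p'=P(a+b-s)$ and $z=\chi_i(p'-p)$. By \eqref{eq:H} and the subgradient inequalities,
\[
 j(p)+j(p')\ge j(p+z)+j(p'-z)\ge j(y)+j(y')+(R(a),p+z-y)_V+(R(a+b),p'-z-y')_V .
\]
Hence the two brackets from \eqref{eq:D} that occur in $\Sigma$ add up to at least
$-\dual\xi z=\dual{\chi_i\xi}{p-p'}$. With $m=R(a+s)-R(a)$ and $m'=R(a+b-s)-R(a+b)$, we have
$p-p'=2s-\eta-m+m'$. Therefore
\[
 \Sigma\ge\tfrac12\|m\|_V^2+\tfrac12\|m'\|_V^2+\dual{\chi_i\xi}{2s-\eta-m+m'}
 \ge\dual{\chi_i\xi}{2s-\eta}-\|\chi_i\xi\|_*^2 .
\]
Now take $a=a'$, replace $(b,s)$ by $(tb,ts)$, divide by $t^2$ and let $t\to0$. Since
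$D(a;s)=\int_0^1(R(a+\tau s)-R(a),s)_V\,d\tau$, each term of $\Sigma/t^2$ tends to $\frac12(R'(a')s,s)_V$. We obtain
\begin{equation}\label{eq:low}
 c^2(R'(a')\chi_i,\chi_i)_V\ge2c\dual{\xi'}{\chi_i^2}-\dual{\chi_i\xi'}{\eta'+A^{-1}(\chi_i\xi')}.
\end{equation}
Finally, $0\le\chi_i\xi'\le\xi'=w-A\eta'$ and Lemma~\ref{lem:heat}(b) imply
\[
 A^{-1}(\chi_i\xi')\le\int_0^{t_n}T_t\xi'\,dt+C\Lambda(t_n)\dual{\xi'}{\chi_i}
 \le t_n+T_{t_n}\eta'-\eta'+C\Lambda(t_n)\dual{\xi'}{\chi_i}.
\]
Inserting this into \eqref{eq:low} proves (b).
\end{proof}

The error terms produced by Lemma~\ref{lem:stiff} are summable over the levels.

\begin{lemma}\label{lem:levels}
Every response $(\eta,\xi)$ satisfies
\[
 \sum_{n=1}^Mt_n^{-1}\|T_{t_n}\eta-\eta\|^2\le C,\qquad
 \sum_{n=1}^M\Lambda(t_n)\,\delta\sum_{i\in I_n}\dual\xi{\chi_i}^2\le C .
\]
\end{lemma}

\begin{proof}
As $t_n\le t_{n-1}/2$, we have $\sum_nt_n^{-1}(1-e^{-t_n\lambda})^2\le4\lambda$ for all $\lambda>0$. The first
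estimate follows from the spectral theorem and \eqref{eq:resp}. For $t\in[t_n,t_{n-1}]$,
Lemma~\ref{lem:heat}(c) and \eqref{eq:cover} give
\[
 \iint k_t\,d\xi\,d\xi\ge C^{-1}t^{-d/2}\,\delta\sum_{i\in I_n}\dual\xi{\chi_i}^2 .
\]
By \eqref{eq:dim}, the integral of $t^{-d/2}$ over $[t_n,t_{n-1}]$ is at least $\Lambda(t_n)/2$. The integral of
the left-hand side over $(0,\infty)$ equals $\|\xi\|_*^2\le C$. This proves the second estimate.
\end{proof}

\subsection{The Variance Estimate}

\begin{proposition}\label{prop:var}
For every $\delta$ there is $M$, depending only on $\delta$ and $\Omega$, such that the associated dither satisfies
\[
 \Var\big(S'(u+r\zeta)w_k,w_l\big)\le C\delta
\]
for all $j$ as in Assumption~\ref{ass:j} and all $u\in H$, $r>0$ and $k,l\ge0$.
\end{proposition}

\begin{proof}
The functional $r^{-2}j(r\,\cdot)$ satisfies Assumption~\ref{ass:j} and has the solution map
$r^{-1}S(r\,\cdot)$. We may therefore assume $r=1$. Let $\omega'$ be a copy of $\omega$ that is independent of
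$(\omega,W)$. Put $w=w_k$, $b=A^{-1}w$ and
\[
 a_0=A^{-1}u+W,\qquad a=a_0+A^{-1}(\omega-\vartheta_kw),\qquad a'=a_0+A^{-1}\omega' .
\]
Then $Aa'$ has the law of $u+\zeta$. By \eqref{eq:as} and Lemma~\ref{lem:comp}, we obtain two responses to $w$:
\[
 \eta=P(a+b)-P(a),\quad\xi=w-A\eta,\qquad\qquad\eta'=P'(a')b,\quad\xi'=w-A\eta' .
\]
We must show $\Var(\eta',w_l)\le C\delta$. Since $a+\vartheta_kb$ has the law of $a'$, integration over
$\vartheta_k$ gives
\begin{equation}\label{eq:mean}
 \E\eta=\E\eta'.
\end{equation}
Abbreviate $\xi_i'=\dual{\xi'}{\chi_i}$. By Lemma~\ref{lem:levels}, there is a deterministic level $n$ such that,
with $\Lambda=\Lambda(t_n)$, $v=T_{t_n}\eta$ and $v'=T_{t_n}\eta'$,
\begin{equation}\label{eq:good}
 \E\,t_n^{-1}\|v-\eta\|^2+\E\,\Lambda\,\delta\sum_i(\xi'_i)^2\le C/M .
\end{equation}
Here and in Steps 1--4, $i$ ranges over $I_n$. Note that $0\le v,v'\le T_{t_n}b_\Omega\le b_\Omega$, and that
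$\delta\sum_i\xi_i'\le C$ by \eqref{eq:cover} and \eqref{eq:resp}. We define
\[
 c_i:=\big(\inf_{Q_i}v-\delta\big)^+\le C,\qquad D_i:=D(a;c_i\chi_i)+D(a+b;-c_i\chi_i).
\]

\emph{Step 1: Upper bound for the $D_i$.} We have
\begin{equation}\label{eq:sandwich}
 v-C\delta\le\delta\sum_ic_i\chi_i^2\le\delta\sum_ic_i\chi_i\le v\quad\text{in }\Omega .
\end{equation}
The upper bounds follow from \eqref{eq:cover}. The lower bound follows from Lemma~\ref{lem:heat}(a) within distance
$2\varrho$ of $\partial\Omega$, and from Lemma~\ref{lem:heat}(c) and \eqref{eq:cover} elsewhere. Moreover,
\[
 (c_i\chi_i-\eta)^+\le\mathbf 1_{Q_i}(v-\eta-\delta)^+\le\mathbf 1_{Q_i}(v-\eta)^2/\delta .
\]
Thus Lemma~\ref{lem:stiff}(a), $|A\chi_i|\le C_\delta/t_n$ and \eqref{eq:good} yield
\begin{equation}\label{eq:step1}
 \E\,\delta\sum_iD_i\le\E\dual\xi v+C_\delta/M,\qquad\text{where }0\le\dual\xi v\le C .
\end{equation}

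\emph{Step 2: Slowly varying weights.} Fix $i$ and freeze all random variables except $z=Z_i$. We regard
$a,a',\eta,c_i$ and $D_i$ as functions of $z$, and we put
\[
 \hat c_i(z):=\inf_{z'\in\R}\big[c_i(z')+\delta|z-z'|\big].
\]
Then $0\le\hat c_i\le c_i$, the function $\hat c_i$ is $\delta$-Lipschitz, and the infimum may be restricted to
$|z'-z|\le C/\delta$. We claim that
\begin{equation}\label{eq:step2}
 \E\,\delta\sum_i(c_i-\hat c_i)\,\xi'_i\le C\delta+C_\delta M^{-1/2}.
\end{equation}
Let $t\ge0$. From $\eta=b-R(a+b)+R(a)$ and Lemma~\ref{lem:comp}(b) we infer $|\eta(z+t)-\eta(z)|\le t$, so that
$c_i$ is $1$-Lipschitz. The same lemma gives, with $a=a(z)$,
\[
 \eta(z+t)-\eta(z)\le R(a+t\chi_i)-R(a),\qquad\eta(z-t)-\eta(z)\le R(a+b)-R(a+b-t\chi_i).
\]
If $t\le c_i(z)$, then both right-hand sides have $V$-norm at most $\sqrt{2D_i(z)}$. This follows from
\eqref{eq:D}, because $t\mapsto D(\cdot\,;\pm t\chi_i)$ is non-decreasing. Furthermore,
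\[
 \|k_{t_n}(x,\cdot)\|_*^2=\int_{2t_n}^\infty k_\tau(x,x)\,d\tau\le C\Lambda,
\]
so that $\|T_{t_n}m\|_\infty\le C\sqrt\Lambda\,\|m\|_V$ for $m\in V$. As $T_{t_n}$ preserves inequalities, we conclude
\[
 c_i(z\pm t)\le c_i(z)+C\sqrt{\Lambda D_i(z)}\qquad\text{for }0\le t\le c_i(z).
\]
Consequently, $\bar c=\max\{c_i,2\delta\}$ satisfies $\bar c(z\pm\delta)\le\bar c(z)+C\sqrt{\Lambda D_i(z)}$ for
\emph{all} $z$. Indeed, if $c_i(z)<\delta$, then $\bar c(z\pm\delta)=2\delta$. The sliding mean
$\tilde c(z)=\delta^{-1}\int_z^{z+\delta}\bar c$ therefore obeys
\[
 |\tilde c-c_i|\le3\delta,\qquad
 \Big|\frac{d\tilde c}{dz}(z)\Big|\le\frac C\delta\Big(\sqrt{\Lambda D_i(z)}+\sqrt{\Lambda D_i(z+\delta)}\Big).
\]
Integrating from $z'$ to $z$, we arrive at
\[
 c_i(z)-\hat c_i(z)\le6\delta+Y_i(z),\qquad Y_i(z):=\frac C\delta\int_{|t|\le C/\delta}\sqrt{\Lambda D_i(z+t)}\,dt .
\]
Since $\pi(z-t)\le e^{\delta|t|}\pi(z)$, we have $\E Y_i^2\le C_\delta\Lambda\,\E D_i$. Now the Cauchy--Schwarz
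inequality, \eqref{eq:good} and \eqref{eq:step1} give \eqref{eq:step2}.

\emph{Step 3: Integration by parts.} We keep the variables frozen and write a dot for $d/dz$. The forces
\[
 q_0=(R(a),\chi_i)_V,\qquad q_1=(R(a+b),\chi_i)_V,\qquad q=(R(a'),\chi_i)_V
\]
are Lipschitz functions of $z$. They are non-decreasing because $\Psi$ is convex, and
$\dot q=(R'(a')\chi_i,\chi_i)_V$ almost surely. Each of $a$, $a+b$ and $a'$ has the form $a_0+A^{-1}\tilde w$ with
$0\le\tilde w\le1$. By Lemma~\ref{lem:comp}(a), all three forces lie between the forces at $a_0$ and at
$a_0+b_\Omega$. Hence
\[
 \big|q-\tfrac12(q_0+q_1)\big|\le\sigma_i:=(R(a_0+b_\Omega)-R(a_0),\chi_i)_V ,
\]
and \eqref{eq:resp} gives $\sigma_i\le C$ and $\delta\sum_i\sigma_i\le C$. The derivative of $\pi\hat c_i^2$ is
bounded in modulus by $C\delta\pi$. Integration by parts thus yields
\begin{equation}\label{eq:ibp}
 \int\pi\hat c_i^2\,\dot q\,dz\le\frac12\int\pi\hat c_i^2(\dot q_0+\dot q_1)\,dz+C\delta\int\pi\sigma_i\,dz .
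\end{equation}
By Taylor's formula, $D(a;c\chi_i)=\int_0^\infty(c-t)^+\dot q_0(z+t)\,dt$ for $c\ge0$. Using
$c_i(z-t)\ge\hat c_i(z)-\delta t$ and $\hat c_i\le C$, we obtain
\[
 \int\pi\,D(a;c_i\chi_i)\,dz=\int\dot q_0(z)\int_0^\infty\pi(z-t)\big(c_i(z-t)-t\big)^+dt\,dz
 \ge\frac{e^{-C\delta}}{2(1+\delta)}\int\pi\hat c_i^2\,\dot q_0\,dz .
\]
The same estimate relates $D(a+b;-c_i\chi_i)$ to $\dot q_1$. We insert both into \eqref{eq:ibp}, integrate over the
frozen variables, sum over $i$ and use \eqref{eq:step1}. The result is
\begin{equation}\label{eq:step3}
 \E\,\delta\sum_i\hat c_i^2\,(R'(a')\chi_i,\chi_i)_V\le\E\dual\xi v+C\delta+C_\delta/M .
\end{equation}

\emph{Step 4: The derivative is close to the difference quotient.} Apply Lemma~\ref{lem:stiff}(b) with $c=\hat c_i$.
By \eqref{eq:step2}, \eqref{eq:sandwich}, \eqref{eq:resp}, \eqref{eq:good} and $t_n\le\delta$, the left-hand side of
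\eqref{eq:step3} is at least
\[
 \E\big[2\dual{\xi'}v-\dual{\xi'}{v'}\big]-C\delta-C_\delta M^{-1/2}.
\]
Inserting $\xi=w-A\eta$ and $\xi'=w-A\eta'$, we find
\[
 2\dual{\xi'}v-\dual{\xi'}{v'}-\dual\xi v=(w,v-v')+\|T_{t_n/2}(\eta-\eta')\|_V^2 .
\]
The first term on the right has mean zero by \eqref{eq:mean}. We now fix $M$ so large that
$C_\delta M^{-1/2}\le\delta$ for the constants above. Then $\E\|T_{t_n/2}(\eta-\eta')\|_V^2\le C\delta$. Since
$\|m-T_tm\|^2\le t\|m\|_V^2$ for $m\in V$, it follows that
\begin{equation}\label{eq:step4}
 \E\|\eta-\eta'\|^2\le C\delta .
\end{equation}

\emph{Step 5: The difference quotient is concentrated.} Let $b_l=A^{-1}w_l$. The function $F=(R(\cdot),w_l)$ is the
derivative of $\Psi$ in the direction $b_l$. Hence, for $m,s\in V$,
\[
 F(m+s)-F(m)=\lim_{t\downarrow0}\int_0^1t^{-1}\big(R(m+\tau s+tb_l)-R(m+\tau s),s\big)_V\,d\tau .
\]
The integrand equals $\dual{\tilde\xi}s$, where $\tilde\xi$ belongs to a response to $w_l$. By Lemma~\ref{lem:levels}
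and $\Lambda(t_0)\ge\delta^{-4}$, we have $\sum_{i\in I}\dual{\tilde\xi}{\chi_i}^2\le C\delta^3$. Therefore
\[
 X:=(\eta,w_l)=(b,w_l)-F(a+b)+F(a)
\]
is, for fixed $\omega$, a $C\delta^{3/2}$-Lipschitz function of $(Z_i)_{i\in I}$ in the Euclidean norm. Products of
the density $\pi$ satisfy the Poincar\'e inequality $\Var X\le4\delta^{-2}\,\E|\nabla X|^2$, see \cite{BoL}. Thus
$\bar X=\E[X\,|\,\omega]$ satisfies $\E(X-\bar X)^2\le C\delta$. Finally, $\bar X$ is independent of $\eta'$, which
depends only on $W$ and $\omega'$. Together with \eqref{eq:step4}, this gives
\[
 \Var(\eta',w_l)\le\E\big((\eta',w_l)-\bar X\big)^2\le C\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi_N$ be the orthogonal projection in $H$ onto the span of $e_1,\dots,e_N$. For $h=0$, and for small $h>0$ by
Appendix~\ref{app}, the norms of $1-\Pi_N$ from $V$ to $H$ and from $H$ to $V^*$ are at most
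$C\lambda_{N+1}^{-1/2}$. Hence every $G\in\LL(V^*,V)$ of norm at most $2$ satisfies
\begin{equation}\label{eq:finite}
 \|G\|\le C\lambda_{N+1}^{-1/2}+K_N\sum_{k,l=0}^N|(Gw_k,w_l)|,
\end{equation}
where $K_N$ depends only on $N$ and $\Omega$.

By \eqref{eq:as} and dominated convergence, $\bar S$ has the G\^ateaux derivative $\bar S'(u)=\E S'(u+r\zeta)$ at
every $u$. Estimate \eqref{eq:m1} follows from Proposition~\ref{prop:var} and \eqref{eq:finite}, if we choose first
$N$ large and then $\delta$ small. With $\zeta^k=\zeta-\vartheta_kw_k$, integration over $\vartheta_k$ gives
\begin{equation}\label{eq:secant}
 \bar S'(u)w_k=r^{-1}\,\E\big[S(u+r\zeta^k+rw_k)-S(u+r\zeta^k)\big].
\end{equation}
This expression is $C/r$-Lipschitz in $u$. By \eqref{eq:finite}, $\bar S'$ is uniformly continuous and
\eqref{eq:m3} holds for a suitable $\theta$.

Let $\Theta(s)$ be the expression inside the norm in \eqref{eq:m2}. For fixed $s$, we have almost surely
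\[
 \Theta(s)=\int_0^1\big(S'(\tilde u+ts)-\bar S'(u+ts)\big)s\,dt .
\]
So $\E\|\Theta(s)\|\le\varepsilon'\|s\|$ if \eqref{eq:m1} holds with $\varepsilon'$ in place of $\varepsilon$.
Moreover, $\|\Theta(s)-\Theta(s')\|\le C\|s-s'\|_*$. By the bound on $1-\Pi_N$, the unit ball of $H$ contains an
$\varepsilon/(2C)$-net for $\|\cdot\|_*$ with at most $N'$ points, where $N'$ depends only on $\varepsilon$ and
$\Omega$. Taking the dither that belongs to $\varepsilon'=\varepsilon/(2N')$ proves \eqref{eq:m2}.
\end{proof}

\section{Composite Functions and Their Bouligand-Subdifferential}\label{sec:calc}

In this section, $h=0$ and
\[
 f(u):=J(S(u),u),
\]
where $J:H\times H\to\R$ is continuously Fr\'echet differentiable.

\begin{definition}[Subdifferentials]
Let $u\in H$.
\begin{itemize}
\item The \emph{Bouligand-subdifferential} $\partial_BS(u)$ consists of all limits in $\LL(H)$ of $S'(u_n)$, where
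$u_n\in\DD_S\cap H$ and $u_n\to u$ in $H$. Likewise, $\partial_Bf(u)$ consists of all limits in $H$ of Fr\'echet
gradients $\nabla f(u_n)$ with $u_n\to u$.
\item The \emph{Mordukhovich-subdifferential} $\partial_Mf(u)$ consists of all weak limits of
$g_n\in\hat\partial f(u_n)$ with $u_n\to u$. Here $g\in\hat\partial f(u)$ means
$f(u+s)\ge f(u)+(g,s)-o(\|s\|)$. We call $u$ \emph{M-stationary} if $0\in\partial_Mf(u)$.
\end{itemize}
\end{definition}

Clarke's subdifferential is the closed convex hull of $\partial_Mf(u)$, see \cite{Mor}, so M-stationary points are
C-stationary. By \eqref{eq:finite}, the unit ball of $\LL(V^*,V)$ is precompact in $\LL(H)$. Hence $\partial_BS(u)$
is non-empty and compact. Moreover, if $u_n\to u$, then every sequence $G_n\in\partial_BS(u_n)$ has an accumulation
point in $\partial_BS(u)$.

The next lemma says that $\partial_BS$ is a derivate container in the spirit of Warga \cite{Warga}, although no
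convex hull has been taken.

\begin{lemma}\label{lem:container}
Let $S_n$ be the map $\bar S$ from Theorem~\ref{thm:main} for $\varepsilon=1/n$ and any $r=r_n$ with
$r_n\E\|\zeta\|\le1/n$. Then $S_n\to S$ uniformly on $H$. If $u_n\to u$, possibly along a subsequence of indices,
then $S_n'(u_n)$ has an accumulation point in $\partial_BS(u)$.
\end{lemma}

\begin{proof}
The first claim holds because $S$ is Lipschitz. By \eqref{eq:m1}, some realization $\tilde u_n\in\DD_S$ of
$u_n+r_n\zeta$ satisfies $\|\tilde u_n-u_n\|+\|S'(\tilde u_n)-S_n'(u_n)\|\le2/n$. Precompactness gives the second claim.
\end{proof}

\begin{theorem}[Calculus without convex hulls]\label{thm:calc}
Let $h=0$ and $d\ge2$. For every $u\in H$, with $y=S(u)$, there holds
\begin{equation}\label{eq:BM}
 \partial_Mf(u)=\partial_Bf(u)=\{G^*\nabla_yJ(y,u)+\nabla_uJ(y,u):G\in\partial_BS(u)\}.
\end{equation}
Furthermore:
\begin{enumerate}
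\item[(a)] If $u$ is a local minimizer of $f$ on a closed convex set $U_{\rm ad}\subset H$, then some
$g\in\partial_Bf(u)$ satisfies $(g,v-u)\ge0$ for all $v\in U_{\rm ad}$. In particular, $0\in\partial_Bf(u)$ if
$U_{\rm ad}=H$.
\item[(b)] For each $s\in H$ there are $t\in[0,1]$ and $g\in\partial_Bf(u+ts)$ with $f(u+s)-f(u)=(g,s)$.
\item[(c)] The set $\partial_BS(u)$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the last set in \eqref{eq:BM} by $\Gamma(u)$. The chain rule and the definitions give
$\Gamma(u)\subset\partial_Bf(u)\subset\partial_Mf(u)$. By the compactness properties noted above, it remains to show
$\hat\partial f(u)\subset\Gamma(u)$ for all $u$.

Let $g\in\hat\partial f(u)$ and $\kappa>0$. Choose $\rho\in(0,\kappa)$ so small that
$f(u+s)-(g,s)\ge f(u)-\kappa\rho$ for $\|s\|\le\rho$, and that the $C^1$ functions $f_n=J(S_n(\cdot),\cdot)$
converge to $f$ uniformly on the ball of radius $\rho$ around $u$. The latter is possible since $J$ is locally
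Lipschitz. For large $n$, the point $u$ minimizes $f_n-(g,\cdot)$ on this ball up to $2\kappa\rho$. Ekeland's
principle yields $u_n$ with $\|u_n-u\|\le\rho/2$ and $\|\nabla f_n(u_n)-g\|\le4\kappa$. Letting $\kappa\to0$, we
obtain a subsequence along which $u_n\to u$ and
\[
 S_n'(u_n)^*\nabla_yJ(S_n(u_n),u_n)+\nabla_uJ(S_n(u_n),u_n)\to g .
\]
Lemma~\ref{lem:container} gives $g\in\Gamma(u)$, which proves \eqref{eq:BM}.

At a local minimizer of a locally Lipschitz function on $U_{\rm ad}$, the set $-\partial_Mf(u)$ meets the normal
cone of $U_{\rm ad}$ \cite[Proposition~5.3]{Mor}. This gives (a). For (b), apply the classical mean value theorem to
$f_n$ and pass to the limit with Lemma~\ref{lem:container}.

For (c), suppose that $\partial_BS(u)$ is the union of two disjoint non-empty compact sets $\mathcal K_1$ and
$\mathcal K_2$. For $i=1,2$, choose $u_n^i\to u$ in $\DD_S\cap H$ with $S'(u_n^i)\to G_i\in\mathcal K_i$. For a fixed
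dither, \eqref{eq:secant}, \eqref{eq:finite} and dominated convergence show that $\bar S'\to S'$ at each point of
$\DD_S\cap H$ as $r\to0$. We may therefore choose $r_n$ such that $S_n'(u_n^i)\to G_i$. For large $n$, the continuity
of $S_n'$ yields $u_n$ on the segment from $u_n^1$ to $u_n^2$ such that $S_n'(u_n)$ is equidistant from
$\mathcal K_1$ and $\mathcal K_2$. By Lemma~\ref{lem:container}, some element of $\partial_BS(u)$ has the same
property, which is impossible.
\end{proof}

\begin{remark}
On a fixed grid and for the $1$-norm, $\partial_BS(u)$ is a finite set, indexed by the subsets of the biactive set
\cite[Section~4.1]{CDM}. So (c) fails there at every kink. What survives discretization is Theorem~\ref{thm:main},
with a mesh size that is small in terms of $\varepsilon$.
\end{remark}

\subsection{A One-Dimensional Counterexample}

Let $\Omega=(-1,1)$, and let $j$ be the indicator function of $\{v\in V:v(0)\ge0\}$, which satisfies
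Assumption~\ref{ass:j}. With $\psi(x)=1-|x|$, we have $(A^{-1}u)(0)=\frac12(\psi,u)$ and
\[
 S(u)=A^{-1}u+\tfrac12(\psi,u)^-\,\psi .
\]
Take $J(y,u)=\frac12\|y+1\|^2+\frac12\|u-b_\Omega+\psi/4\|^2$. Since $(1,\psi)=1$, we obtain
\[
 f(u)=f(0)+\tfrac14|(\psi,u)|+\tfrac12\|S(u)\|^2+\tfrac12\|u\|^2 .
\]
Thus $u=0$ is the global minimizer, whereas $\partial_Bf(0)=\{\pm\psi/4\}$. Hence Theorem~\ref{thm:calc} fails for
$d=1$. So does Theorem~\ref{thm:main}, from which \eqref{eq:BM} was derived without using the dimension. Moreover,
$S$ is positively homogeneous, so $(\nabla f(u),u)\ge\|u\|^2$ wherever the gradient exists. Together with the form of
$\partial_Bf(0)$, this shows that $\|\nabla f\|$ is bounded away from zero on the whole space. No algorithm can find
a small gradient for this problem.

\section{A Classical Trust-Region Algorithm with Dither}\label{sec:tr}

We return to Assumption~\ref{ass:space} with $h\ge0$. For $y_d,u_d\in H$ and $\alpha>0$, consider
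\begin{equation}\tag{P}
 \min_{u\in H}\ f(u)=J(S(u),u),\qquad J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2 .
\end{equation}
The method below is the first branch of the algorithm in \cite{CDM}, evaluated at dithered controls. Where that
algorithm would switch to the neighborhood model, the radius is kept at $\Delta_{\min}$ and only the dither is
drawn anew.

\begin{algorithm}[Dithered Trust-Region Algorithm]\label{alg}
Choose $\TOL,r,C_B>0$, $0<\Delta_{\min}\le\Delta_{\max}$, $0<\eta_1<1$, $0<\beta_1<1<\beta_2$, $0<\mu\le1$, a dither
$\zeta$ and $u_0\in H$. Set $\Delta_0=\Delta_{\max}$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Draw an independent copy $\zeta_k$ of $\zeta$. Set $\tilde u_k=u_k+r\zeta_k$ and $g_k=\nabla f(\tilde u_k)$.
\item If $\|g_k\|\le\TOL$, stop and return $\tilde u_k$.
\item Choose a self-adjoint $B_k\in\LL(H)$ with $\|B_k\|\le C_B$. Compute $s_k$ with $\|s_k\|\le\Delta_k$ that
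satisfies the Cauchy-decrease condition
\[
 \mathrm{pred}_k:=-(g_k,s_k)-\tfrac12(B_ks_k,s_k)\ge\frac\mu2\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{C_B}\Big\}.
\]
\item If $f(\tilde u_k)-f(\tilde u_k+s_k)>\eta_1\,\mathrm{pred}_k$ (successful step), set $u_{k+1}=u_k+s_k$ and
$\Delta_{k+1}=\min\{\Delta_{\max},\beta_2\Delta_k\}$. Otherwise (null step), set $u_{k+1}=u_k$ and
$\Delta_{k+1}=\max\{\Delta_{\min},\beta_1\Delta_k\}$.
\end{enumerate}
\end{algorithm}

The choices in Step 3 may depend measurably on everything computed so far, and $g_k$ exists almost surely by
\eqref{eq:as}. For the discretized VI of the second kind in \cite{CDM}, an iteration needs two state solves and one
linear adjoint solve on the inactive nodes.

\begin{theorem}\label{thm:tr}
Let $p\in(0,1)$ and $K>0$, and fix $\alpha$ and the parameters $\TOL,C_B,\Delta_{\max},\eta_1,\beta_1,\beta_2,\mu$.
Then there are a dither, positive numbers $r,\Delta_{\min},h_0,L$ and $n\in\mathbb N$ with the following property.
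For all $h\in[0,h_0]$, all $j$ as in Assumption~\ref{ass:j} and all data with
$\|u_0\|,\|u_d\|,\|y_d\|,\|S(0)\|\le K$, Algorithm~\ref{alg} returns, with probability at least $1-p$ and within $n$
iterations, a control $\tilde u\in\DD_S$ with
\[
 \|\nabla f(\tilde u)\|\le\TOL\qquad\text{and}\qquad\|\tilde u\|\le L .
\]
The number $L$ does not depend on $\TOL$.
\end{theorem}

\begin{proof}
Let $L>K+1$ and $\varepsilon\in(0,1)$, to be fixed below. Take $\zeta,\theta,h_0$ from Theorem~\ref{thm:main}, let
$r\,\E\|\zeta\|\le\varepsilon$, and set $\Delta_{\min}=\beta_1\theta r$. Define $\bar f(u)=J(\bar S(u),u)$ and
\[
 \mathcal E_k:=\|g_k-\nabla\bar f(u_k)\|+\Delta_k^{-1}\sup_{\|s\|\le\Delta_k}
 \big|f(\tilde u_k+s)-f(\tilde u_k)-\bar f(u_k+s)+\bar f(u_k)\big| .
\]
Let $\mathcal F_k$ be the history before $\zeta_k$ is drawn. We expand the quadratic $J$ and use
\eqref{eq:m1}--\eqref{eq:m3}, the Lipschitz continuity of $S$ and $\bar S$, and
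$\E\|S(u+r\zeta)-\bar S(u)\|\le C\varepsilon$. If $\|u_k\|\le L-1$, this gives
\begin{equation}\label{eq:err}
 \E[\mathcal E_k\,|\,\mathcal F_k]\le K_1\varepsilon,\qquad
 \|\nabla\bar f(u_k+s)-\nabla\bar f(u_k)\|\le K_1(\varepsilon+\|s\|)\quad\text{for }\|s\|\le\theta r,
\end{equation}
where $K_1$ depends only on $\Omega,\alpha,K,L$ and $\Delta_{\max}$.

In every iteration that does not stop, $\mathrm{pred}_k\ge\kappa\Delta_k$ with
\[
 \kappa:=\min\Big\{1,\frac{\mu\,\TOL}2,\frac{\mu\,\TOL^2}{2C_B\Delta_{\max}}\Big\}.
\]
As is customary for stochastic trust-region methods \cite{CMS}, we combine the objective and the radius. We set
\[
 \nu:=\frac{\eta_1\kappa}{2\beta_2},\qquad
 \gamma:=\min\Big\{(1-\beta_1)\nu,\frac{(1-\eta_1)\kappa}2\Big\},\qquad\Phi_k:=\bar f(u_k)+\nu\Delta_k\ge0 .
\]
Let $\varepsilon$, and then $r$, be so small that $K_1\varepsilon\le\gamma/2$, $(K_1+C_B)\theta r\le\gamma/2$ and
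$\theta r\le\Delta_{\max}$. We claim that every iteration with $\|u_k\|\le L-1$ that does not stop satisfies
\begin{equation}\label{eq:lyap}
 \Phi_{k+1}\le\Phi_k-(\gamma-\mathcal E_k)\Delta_k .
\end{equation}
There are three cases.

(i) In a successful step,
$\Phi_{k+1}-\Phi_k\le(-\eta_1\kappa+\mathcal E_k+\nu\beta_2)\Delta_k\le(\mathcal E_k-\gamma)\Delta_k$.

(ii) In a null step with $\Delta_k\ge\theta r$, we have $\Phi_{k+1}-\Phi_k=-(1-\beta_1)\nu\Delta_k\le-\gamma\Delta_k$.

(iii) In a null step with $\Delta_k<\theta r$, we have $\Phi_{k+1}\le\Phi_k$. By \eqref{eq:err},
\[
 2\gamma\Delta_k\le(1-\eta_1)\,\mathrm{pred}_k\le\mathrm{pred}_k+f(\tilde u_k+s_k)-f(\tilde u_k)
 \le(\mathcal E_k+\gamma)\Delta_k .
\]
Hence $\mathcal E_k\ge\gamma$, and \eqref{eq:lyap} holds again.

Let $N$ be the first index $k$ such that $k=n$, or $\|u_k\|>L-1$, or iteration $k$ stops. The event that $k\le N$ and
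$\|u_k\|\le L-1$ belongs to $\mathcal F_k$ and contains the event $k<N$. Thus \eqref{eq:err} gives
\[
 \E\sum_{k<N}\mathcal E_k\Delta_k\le\frac\gamma2\Big(\E\sum_{k<N}\Delta_k+\Delta_{\max}\Big).
\]
Summing \eqref{eq:lyap}, we obtain
\[
 \E\Phi_N+\tfrac\gamma2\Delta_{\min}\,\E N\le\Phi_0+\Delta_{\max}\le K_0,
\]
where $K_0$ depends only on $\Omega,\alpha,K$ and $\Delta_{\max}$. Since $\Phi_N\ge\frac\alpha2\|u_N-u_d\|^2$,
Markov's inequality allows us to fix $L$, in terms of $K_0,K,\alpha$ and $p$ alone, such that $\|u_N\|>L-1$ has
probability at most $p/3$. For $n=\lceil6K_0/(p\gamma\Delta_{\min})\rceil$, the event $N=n$ has probability at most
$p/3$. Finally, the probability that $r\|\zeta_k\|>1$ for some $k<n$ is at most $nr^2\,\E\|\zeta\|^2$. As $n=O(1/r)$,
this is below $p/3$ for small $r$. Outside these three events, iteration $N<n$ stops and $\|\tilde u_N\|\le L$.
\end{proof}

\begin{corollary}
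Let $h=0$, and fix $j$ and the data of \textup{(P)}. For all $\varepsilon>0$ and $p\in(0,1)$, the parameters of
Algorithm~\ref{alg} can be chosen such that, with probability at least $1-p$, it returns a control within distance
$\varepsilon$ of an M-stationary point of \textup{(P)}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tr}, it suffices to show that every sequence $u_m\in\DD_S\cap H$ with $\|u_m\|\le L$ and
$\nabla f(u_m)\to0$ has a subsequence that converges to an M-stationary point. We have
\[
 \alpha(u_m-u_d)=\nabla f(u_m)-S'(u_m)^*(S(u_m)-y_d),
\]
and the last term is bounded in $V$. Hence a subsequence converges in $H$. Its limit $u$ satisfies
$0\in\partial_Bf(u)=\partial_Mf(u)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In dimension $d\ge2$, the solution map of a VI for the Dirichlet Laplacian with a pointwise convex term behaves like a
$C^1$ map once an arbitrarily small, problem-independent dither is added to the control. This makes
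$0\in\partial_Bf(u)$ a necessary optimality condition, equivalent to M-stationarity. For tracking-type costs, it also
allows the classical trust-region model to reach this condition up to any tolerance, with high probability.

The results are qualitative. The finest scale of the dither is doubly exponentially small in $M$, so the iteration
bound and the mesh threshold are far from practical. In particular, we do not claim to explain the undithered
experiments in \cite{CDM}. The proof uses the maximum principle and a control that acts on the whole domain. It does
not cover systems, or non-smooth terms that depend on the gradient of the state. Whether a dither with polynomial
constants exists remains open.

\appendix
\section{Proof of Lemma~\ref{lem:heat}}\label{app}

Let $h=0$. Lipschitz domains are regular for the Dirichlet problem. So $b_\Omega$ is continuous on $\bar\Omega$,
positive in $\Omega$ and zero on $\partial\Omega$, which gives (a) for some $\varrho\le\delta$. Let
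$\gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. We have $k_t(x,x')\le\gamma_t(x-x')$, and $k_t\le Ce^{-\lambda_1t}$ for
$t\ge1$. Since $\Lambda(t)\ge\log2$ for $t\le\frac12$, (b) follows. For $x\in\Omega'$, the function
$\gamma_t(x-\cdot)-k_t(x,\cdot)$ solves the heat equation with zero initial values. By the maximum principle,
\[
 0\le\gamma_t(x-\cdot)-k_t(x,\cdot)\le\sup_{\tau\le t_0}(4\pi\tau)^{-d/2}e^{-\varrho^2/(4\tau)}
 \quad\text{in $\Omega$, for }t\le t_0 .
\]
The right-hand side tends to zero with $t_0$. Hence (c) follows from the explicit form of $\gamma_t$ and from
$\|\nabla\gamma_t\|_{L^1(\R^d)}\le Ct^{-1/2}$.

Let $h>0$. The discrete maximum principle gives $0<b_\Omega(x)\le\min_i\frac12x_i(1-x_i)$, which implies (a). The
continuous eigenfunctions are $2^{d/2}\prod_i\sin(\pi m_ix_i)$, $m\in\mathbb N^d$, with eigenvalues $\pi^2|m|^2$,
and we take these as the $e_k$. For $m\in\{1,\dots,h^{-1}-1\}^d$, their restrictions form an orthonormal eigenbasis of
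$A$, with eigenvalues
\[
 \sum_{i=1}^d4h^{-2}\sin^2(\pi m_ih/2)\ge4|m|^2 .
\]
These converge to $\pi^2|m|^2$ as $h\to0$. Denote the discrete and continuous kernels by $k_t^h$ and $k_t^0$.
Dominated convergence in their eigenfunction expansions shows
\[
 \sup_{t\ge t_*}\ \max_{x,x'}\ e^t\,|k^h_t(x,x')-k^0_t(x,x')|\to0\qquad\text{as }h\to0 .
\]
Moreover, $k^0$ is uniformly continuous on $[t_*,t_0]\times\bar\Omega\times\bar\Omega$. Therefore the Riemann sums of
$|k^0_t(x,\cdot)-k^0_t(x',\cdot)|$ converge to the corresponding integrals, uniformly in $t$, $x$ and $x'$. Thus (b)
and (c) carry over to all sufficiently small $h$, after doubling $C$.\qed

\end{document}
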